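# Causal Order without Faithfulness or Acyclicity: Optimal Sample Size & Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation screens are run to learn which variables lie upstream of which. Guarantees for this task usually assume an acyclic graph whose effects are strong enough to be detected one at a time. We remove both assumptions and determine the required number of samples up to logarithmic factors. We score an order by the largest total squared interventional effect that a variable receives from the variables placed after it. For arbitrary observational and interventional distributions on $d$ variables, our algorithm Peelsort takes $N$ samples in one batch. In polynomial time it returns an order with loss at most $(1+\varepsilon)\mathrm{OPT}+\tilde O(d/(\varepsilon^3N))$. In every acyclic causal model, with or without latent confounders, $\mathrm{OPT}=0$. The rate $d/N$ cannot be improved, even by adaptive experiments. The usual design, which gives every target the same number of samples, cannot attain it. With such a design any estimator needs $\Omega(d^{3/2})$ samples to reach a small constant loss, whereas our uneven allocation needs $\tilde O(d)$. In acyclic linear models the guarantee extends to the coefficients of the reversed edges, however the paths cancel.

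## 1 Introduction

Genetic screens now perturb thousands of variables, one at a time, and record the response of all the others (Replogle et al., 2022). Chevalley et al. (2025a) showed that a simple summary of such data says a great deal about the causal order: the distance by which each intervention moves each marginal distribution. Their theory assumes an acyclic graph, exact distributions and $\epsilon$-interventional faithfulness, under which an intervention moves every descendant by more than $\epsilon$. It concerns the maximizer of a score that their algorithm, Intersort, optimizes heuristically. They ask how restrictive the assumption is, what happens with finite samples, and whether choosing interventions actively gives better guarantees.

These questions matter because regulatory networks contain feedback, compensating paths and many weak effects. An experimenter has a fixed number of cells and cannot rule out any of these features in advance. We therefore ask how good an order can be obtained from $N$ samples when nothing is assumed about the system, and how those samples should be spent.

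Our main result, Theorem 1, shows that one can compete with the best order of an arbitrary system, up to a factor $1+\varepsilon$ and an additive term of order $d/N$ times logarithms. The bound holds for every variable at once. It counts effects that are too weak to detect, and the effects of variables that were never perturbed.

Together with our lower bounds, this gives the following sample sizes for a small loss $\eta$ in acyclic systems.

| Task and design | Total samples | Result |
|---|---|---|
| Estimate the effects, any design | $\Omega(d^2/\eta)$ | Theorem 3 |
| Find an order, equal sample sizes | $\Omega(d^{3/2}/\eta)$ | Theorem 4 |
| Find an order, any adaptive design | $\Omega(d/\eta)$ | Theorem 3 |
| Find an order, our one-batch design | $\tilde O(d/\eta)$ | Theorem 2 |

An order is thus about $d$ times cheaper than the effects that define it. In the worst case, adaptivity saves only logarithmic factors, while uneven sample sizes save a power of $d$.

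## 2 Related work

**Causal ordering from interventions.** Tian and Pearl (2001) inferred order from changes in marginals, and Eberhardt et al. (2006) counted the experiments needed with exact distributions. The closest work is Chevalley et al. (2025a), from which we take the problem and the marginal distances. Chevalley et al. (2025b) add concentration bounds on random graphs in the same population setting. Mazaheri et al. (2026) weaken interventional faithfulness so that paths may cancel, in acyclic models where every variable is targeted.

**Finite samples.** Bello and Honorio (2018) give bounds that depend on the weakest relevant effect. Acharya et al. (2018) avoid faithfulness for discrete acyclic networks with bounded in-degree and small confounded components. Zhang and Li (2026) avoid it for sparse acyclic linear models, with rates governed by the smallest sample size over all targets. Hou et al. (2026) control errors asymptotically for ancestral graphs when every variable is targeted. We know of no earlier guarantee relative to the best order of an arbitrary system, and of no separation between even and uneven designs for this problem.

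**Techniques.** Our allocation adapts precision sampling (Andoni et al., 2011), which estimates a fixed sum by measuring its terms to random precisions. Levin's work investment strategy is similar (see Goldreich, 2017). Here the sums depend on an order that is learned from the same data. With known effects, the best order is the smallest-last order of Matula and Beck (1983), found by peeling. Random thresholds have been used to simulate greedy processes from samples (Ghaffari et al., 2018). Sampled peeling has been studied in undirected graphs, where logarithmically many rounds give a constant-factor approximation (Ghaffari et al., 2019; Mitrović et al., 2026). Our process is directed and may need $d$ rounds, and our samples are whole rows with arbitrarily dependent entries.

## 3 Causal Order: Definitions

**Distributions.** Let $V=\{1,\dots,d\}$ with $d\ge2$. A *system* is any family $P_0,P_1,\dots,P_d$ of distributions on $\mathbb R^d$. We read $P_0$ as observational and $P_i$ as the result of targeting variable $i$. A *procedure with budget $N$* draws at most $N$ samples, each a fresh draw from a distribution of its choice.

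**Effects.** Given a statistical distance $D$, let $\Delta_{ij}$ be the distance between the marginals of $X_j$ under $P_0$ and $P_i$ for $i\ne j$, and let $\Delta_{ii}=0$. Let $\hat\Delta_{ij}(n)$ be the same distance between the empirical marginals of $n$ samples from each. We use two properties:

$$\Delta_{ij}\le1,\qquad \mathbb P\big(|\hat\Delta_{ij}(n)-\Delta_{ij}|>t\big)\le4e^{-nt^2/2}.\tag{1}$$

For the Kolmogorov distance, (1) holds for every system. This follows from the triangle inequality and the bound $\mathbb P(\sup|\hat F_n-F|>t)\le2e^{-2nt^2}$ for empirical distribution functions (Massart, 1990). It also holds for the 1-Wasserstein distance on $[0,1]$, which is at most the Kolmogorov distance.

**Orders.** An order is a permutation $\pi$ of $V$. It *reverses* the pair $(i,j)$ if $\pi(i)>\pi(j)$. The top order divergence $D_{top}(\mathcal G,\pi)$ is the number of reversed edges of a graph $\mathcal G$ (Rolland et al., 2022).

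**Acyclic systems.** A system is *acyclic* if the graph $\{(i,j):\Delta_{ij}>0\}$ has no directed cycle. Every acyclic structural causal model (SCM) gives such a system, because an intervention moves only descendants. This allows soft interventions and latent confounders.

Throughout, $\delta\in(0,1)$ is a failure probability and $L=\lceil\ln(36d^3/\delta)\rceil\ge6$.

## 4 A loss on causal orders

Define

$$\ell(\pi)=\max_{j}\sum_{i:\,\pi(i)>\pi(j)}\Delta_{ij}^2,\qquad \mathrm{OPT}=\min_\pi\ell(\pi).$$

Write $\bar\ell(\pi)\le\ell(\pi)$ for the same expression with the average over $j$ in place of the maximum. The sum includes every $i$, targeted or not. The number $\mathrm{OPT}$ measures the feedback that no order can remove, and it vanishes exactly for acyclic systems.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. For every system, Peelsort fixes a design with budget $N$ before seeing any data and, with probability at least $1-\delta$, returns an order with*

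$$\ell(\hat\pi)\le(1+\varepsilon)\,\mathrm{OPT}+\frac{C\,d\,L^9}{\varepsilon^3N},$$

*where $C$ is an absolute constant. It computes $O(d^2L)$ empirical distances and uses $O(d^2L^2)$ further operations.*

For acyclic systems a simpler variant needs fewer logarithms.

**Theorem 2.** *For every acyclic system, Levelsort fixes a design with budget $N$ before seeing any data and, with probability at least $1-\delta$, returns an order with $\ell(\hat\pi)\le300\,dL^3/N$.*

Neither algorithm takes an effect threshold as input, and the loss controls all thresholds together. For every $t>0$, each variable precedes at most $\ell(\hat\pi)/t^2$ of the variables that move it by $t$ or more. If every edge of a causal DAG $\mathcal G$ has $\Delta_{ij}\ge t$, then

$$D_{top}(\mathcal G,\hat\pi)\le\frac{300\,d^2L^3}{Nt^2},$$

and $\hat\pi$ is a causal order of $\mathcal G$ once $N>300\,dL^3/t^2$. No condition on longer paths is needed.

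## 5 Limits of experimental design

In this section $D$ is the Kolmogorov distance, observational samples are free, and $c>0$ is an absolute constant. An *adaptive* procedure may choose each target after seeing all earlier samples. The hard instances in the next two theorems are acyclic SCMs with two layers and no confounders.

**Theorem 3.** *For every adaptive procedure with budget $N\ge1$, some acyclic system has $\mathbb E\,\bar\ell(\hat\pi)\ge c\,d/N$. If $N\ge d/8$ and the procedure returns estimates $\tilde\Delta_{ij}$ instead, some acyclic system has*

$$\mathbb E\,\frac1d\sum_{i,j}(\tilde\Delta_{ij}-\Delta_{ij})^2\ge c\,\frac{d^2}N.$$

Call a procedure *balanced* if it selects $k$ targets in advance, possibly at random, and takes $n$ samples from each, where $nk\le N$.

**Theorem 4.** *For all $k,n\ge1$ and every balanced procedure, some acyclic system has*

$$\mathbb E\,\bar\ell(\hat\pi)\ge c\min\Big\{\frac d{N^{2/3}},\ \frac{d^{3/2}}N\Big\}.$$

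A narrow screen misses rare strong regulators, and a shallow screen misses widespread weak ones. Theorem 4 shows that no single sample size handles both.

The maximum in the definition of $\mathrm{OPT}$ is also needed. No analogue of Theorem 1 holds with $\min_\pi\bar\ell(\pi)$ as the benchmark.

**Proposition 1.** *Let $d=g^2$ for an integer $g\ge6$, and let $N=\lfloor d/4\rfloor$. There is a random system with $\mathbb E\min_\pi\bar\ell(\pi)\le1/4$ on which every adaptive procedure has $\mathbb E\,\bar\ell(\hat\pi)\ge\sqrt d/64$.*

## 6 Latent confounders and cancelling paths

The loss concerns total effects. When paths cancel, a strong edge can have no total effect, so an order with small loss might seem able to reverse many strong edges. In linear models the following inequality rules this out.

Let $B$ be a real $d\times d$ matrix supported on the edges of a DAG. The matrix of total effects is $T=(I-B)^{-1}$. We write $\|\cdot\|$ for the operator norm.

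**Lemma 1.** *For every order $\pi$,*

$$\sum_{\pi(i)>\pi(j)}B_{ij}^2\le4\,\|I-B\|^4\sum_{\pi(i)>\pi(j)}T_{ij}^2.$$

Now consider the SCM $X_j=\sum_iB_{ij}X_i+\xi_j$, where the noises may be arbitrarily dependent. Intervention $i$ changes only the equation of $X_i$, and it shifts the mean of $X_i$ by $s_i$, where $|s_i|\ge s>0$. Assume that in every regime the centered marginals are sub-Gaussian with variance proxy $\sigma^2$.

**Theorem 5.** *Run Levelsort with $D$ equal to the absolute difference of means divided by $2\sigma$. If $N\ge256\,dL^2$, then with probability at least $1-\delta$,*

$$\frac1d\sum_{\hat\pi(i)>\hat\pi(j)}B_{ij}^2\le4800\,\|I-B\|^4\,\frac{\sigma^2}{s^2}\,\frac{dL^3}N.$$

The sum is $D_{top}$ with each edge weighted by its squared coefficient. The bound needs no faithfulness, sparsity, causal sufficiency or minimum edge strength.

## 7 Peelsort

The first step turns the budget into random rows whose expectations are nearly proportional to the squared effects. The second step builds an order from these rows.

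### 7.1 Peelsort step 1: Allocating the samples

This step has parameters $\gamma\in(0,1/4]$ and $S\in\mathbb N$. Put

$$\mu=\frac{\gamma^2N}{16\,S\,L^2d},\qquad\kappa=(1-2\gamma)^{-2}.$$

Each variable draws $S$ independent *tickets* $u$, uniform on $(0,1]$. A ticket has *resolution* $r=\max(u,1/d)/\mu$ and is *active* if $r\le1$. An active ticket requests $n(r)$ samples, where $n(r)$ is the least power of two that is at least $2L/(\gamma^2r)$.

Each variable receives its largest request, and $P_0$ receives the largest request overall. The resulting sample sizes fall off roughly as one over their rank. If they total more than $N$, we take no samples and return an arbitrary order.

Each ticket of variable $i$ yields a row with $H_{ii}=Y_{ii}=F_{ii}=0$ and, for $j\ne i$,

$$H_{ij}=Y_{ij}+F_{ij},\qquad Y_{ij}=\mathbf 1\big\{r\le1\text{ and }\hat\Delta_{ij}(n(r))\ge(1-\gamma)\sqrt r\big\}.$$

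If $\mu<1$, then $F=0$. If $\mu\ge1$, every variable has at least $n(1/\mu)$ samples, and we set $F_{ij}=(\mu\hat\Delta_{ij}(n(1/\mu))^2-1)_+$. The term $F$ records the size of effects that every ticket detects.

For the analysis, we draw an infinite sample from each $P_i$ before the tickets. Given these samples, $F$ is fixed and the rows of different tickets are independent. Let $Q$ be the conditional expectation of $H$.

**Lemma 2.** *The budget is exceeded with probability at most $e^{-L}$. With probability at least $1-8d^3e^{-L}$ over the samples, for all $i\ne j$ and every possible ticket,*

$$\mathbf 1\{r\le\Delta_{ij}^2\}\le Y_{ij}\le\mathbf 1\{r\le\kappa\Delta_{ij}^2\},\tag{2}$$

$$\kappa^{-1}\mu\Delta_{ij}^2-1/d\le Q_{ij}\le\kappa\mu\Delta_{ij}^2.\tag{3}$$

*If $\mu\ge1$, the condition $\Delta_{ij}\le1$ is not needed.*

### 7.2 Peelsort step 2: Building the order

**Acyclic systems.** Levelsort uses $S=1$ and $\gamma=1/4$. Let $h(j)$ be the length of the longest path ending at $j$ in the graph with adjacency matrix $Y$. Levelsort sorts the variables by increasing $h$, or returns an arbitrary order if this graph has a cycle.

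**Lemma 3.** *Let $Y$ be a random $0/1$ matrix with independent rows, supported on the edges of a fixed DAG. With probability at least $1-d^2e^{-L}$, every $j$ satisfies $\sum_{i:\,h(i)\ge h(j)}\mathbb EY_{ij}\le L$.*

The lemma holds because the level of $i$ is decided by rows upstream of $i$. With feedback, a row can influence the position of its own variable, and a different argument is required.

**General systems.** For a nonnegative matrix $M$ with zero diagonal, write

$$M(A,j)=\sum_{i\in A}M_{ij},\qquad\ell_M(\pi)=\max_j\sum_{\pi(i)>\pi(j)}M_{ij},\qquad\lambda(M)=\min_\pi\ell_M(\pi).$$

Given $U\subseteq V$, offsets $b_j\ge0$ and a threshold parameter $x\ge0$, the set *cleared after $t$ rounds* is $C_t=C_t(U,M,b,x)$, where

$$C_0=\emptyset,\qquad C_{t+1}=\{j\in U:\ b_j+M(U\setminus C_t,j)\le Lx^2\}.$$

By induction, $C_t$ is nondecreasing in $t$ and in $x$.

Run on $Q$ with $b=0$ and $Lx^2=\lambda(Q)$, this process finds an optimal order. It can take $d$ rounds, so using fresh rows in every round would multiply the budget by $d$. Instead, we use one set of rows to predict which variables will be cleared in the first half of the rounds, and we recurse on those variables only. Randomizing the threshold makes wrong predictions rare.

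Let $K=\lceil\log_2d\rceil+1$, $S=8KL+1$ and $\gamma=\varepsilon/20$. To *draw on $U$* is to take the next unused row of each $i\in U$. Put $\phi(y)=(\sqrt y-\sqrt L)_+^2$.

> **Peel**$(k,U,b,x)$
>
> If $k=0$, draw $H$ on $U$ and append to the order every $j\in U$ with $b_j+\phi(H(U,j))\le Lx^2$.
>
> If $k\ge1$, make two passes through the following steps.
> 1. Choose $x'$ uniformly from $\{x,\,x+2,\,\dots,\,x+2(4K-1)\}$.
> 2. Draw $H$ on $U$ and set $W=C_{2^{k-1}}(U,H,b,x'+1)$.
> 3. Draw $H'$ on $U$ and set $b'_j=b_j+\phi(H'(U\setminus W,j))$ for $j\in W$.
> 4. Call Peel$(k-1,W,b',x')$ and delete from $U$ the variables it appended.

Peelsort draws $H^0$ on $V$, sets $x_0=\sqrt{\lambda(H^0)/L}+1$, and calls Peel$(K-1,V,0,x_0)$. If a variable runs out of rows or is never appended, it returns an arbitrary order.

**Lemma 4.** *Let $H=F+Y$ have zero diagonal, where $F\ge0$ is fixed and $Y$ is a random $0/1$ matrix with independent rows. Let $Q=\mathbb EH$. Given $S$ independent copies of $H$, the procedure above uses $O(d^2S)$ operations and, with probability at least $1-27d^3e^{-L}$, returns an order with*

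$$\sqrt{\ell_Q(\hat\pi)}\le\sqrt{\lambda(Q)}+8K^2\sqrt L.$$

## 8 Discussion and conclusion

Up to logarithmic factors, the minimax rate for learning a causal order from single-variable interventions is $d/N$. Confounding and unfaithfulness do not change it, and with feedback it holds relative to $(1+\varepsilon)\mathrm{OPT}$. One batch of experiments suffices, provided that a few targets are sampled deeply and many are sampled lightly.

These results have three limits. First, the loss sees only marginal effects. In a nonlinear model it does not count an edge that moves no marginal. Second, we have not determined the best powers of $L$ and $1/\varepsilon$. Third, we report no experiments, and our constants are too large to show a gain at the size of current screens. Measuring that gain is a natural next step.

## A Proofs of Theorems

### Proof of Lemma 2

*Budget.* Put $n_*=4L\mu d/\gamma^2=N/(4SL)$. A ticket requests at most $n_*w$ samples, where $w=\min\{1,1/(du)\}$ has mean $(1+\ln d)/d\le L/d$. Since $e^w\le1+(e-1)w$ on $[0,1]$, the sum of $w$ over all $Sd$ tickets exceeds $3SL$ with probability at most $e^{(e-1)SL-3SL}\le e^{-L}$. Otherwise the total, including observational samples, is at most $n_*(3SL+1)\le N$.

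*Inequality (2).* The resolution varies by a factor of at most $d$, so $n(r)$ takes at most $\log_2d+2\le2d$ values. By (1) and a union bound, with probability at least $1-8d^3e^{-L}$ all pairs and all active resolutions satisfy

$$|\hat\Delta_{ij}(n(r))-\Delta_{ij}|\le\sqrt{2L/n(r)}\le\gamma\sqrt r.$$

Suppose $r\le\Delta_{ij}^2$. The ticket is active, because $\Delta_{ij}\le1$ or $r\le1/\mu\le1$. Hence $Y_{ij}=1$. Conversely, $Y_{ij}=1$ implies $\Delta_{ij}\ge(1-2\gamma)\sqrt r$.

*Inequality (3).* Let $v=\sqrt\mu\,\Delta_{ij}$. When $\mu\ge1$, let $\hat v=\sqrt\mu\,\hat\Delta_{ij}(n(1/\mu))$, so that $|\hat v-v|\le\gamma$.

If $v\ge1$, then $\mu\ge1$ and every ticket has $Y_{ij}=1$. Thus $Q_{ij}=\max(1,\hat v^2)$ lies between $(1-\gamma)^2v^2$ and $(1+\gamma)^2v^2$, which gives (3).

If $v<1$, then (2) gives $v^2-1/d\le\mathbb EY_{ij}\le\kappa v^2$. This proves the lower bound, and also the upper bound when $F_{ij}=0$. If $F_{ij}>0$, then $\hat v>1$, so $v\ge(1-\gamma)\hat v$ and $Q_{ij}\le\hat v^2\le\kappa v^2$. ∎

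### Proof of Lemma 3

Number the variables in a topological order of the fixed DAG, and let $q=\mathbb EY$. Fix $j$ and $t\in\{0,\dots,d-1\}$. The indicator $a_i=\mathbf 1\{h(i)\ge t\}$ depends only on rows $1,\dots,i-1$. Exposing the rows in order and using $(1-q_{ij})e^{q_{ij}}\le1$, we get

$$\mathbb E\prod_i(1-a_iY_{ij})\,e^{a_iq_{ij}}\le1.$$

By Markov's inequality, with probability at least $1-d^2e^{-L}$ the product is at most $e^L$ for all $(j,t)$.

Now take $t=h(j)$. If $Y_{ij}=1$ then $h(i)<h(j)$, so $a_iY_{ij}=0$ for every $i$. Hence $\sum_ia_iq_{ij}\le L$. ∎

### Proof of Theorem 2

Condition on samples for which (2) holds. Then $Y$ has independent rows and is supported on $\{\Delta_{ij}>0\}$, so Lemma 3 applies.

A reversed pair $(i,j)$ has $h(i)\ge h(j)$ and therefore $Y_{ij}=0$. By (2), $\Delta_{ij}^2<r\le1/\mu$. For such an effect, (2) also gives $\mathbb EY_{ij}\ge\mu\Delta_{ij}^2-1/d$. Summing over $i$ yields $\mu\,\ell(\hat\pi)\le L+1$.

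The bound follows from $\mu=N/(256L^2d)$ and $L\ge6$. The failure probability is at most $(1+8d^3+d^2)e^{-L}\le\delta$. ∎

### Proof of Lemma 4

We analyze the procedure with an unlimited supply of rows and show in Step 6 that $S$ rows per variable suffice. Given everything that has happened before a draw, its rows are independent and have their original distributions.

**Step 1: Concentration.** Call a pair $(A,j)$ *accurate* for a draw $H$ if

$$\big|\sqrt{H(A,j)}-\sqrt{Q(A,j)}\big|\le\sqrt L.$$

For a fixed pair, $Z=H(A,j)$ is a nonnegative constant plus a sum of independent Bernoulli variables. With $m=\mathbb EZ$, we therefore have $\mathbb Ee^{\theta Z}\le\exp(m(e^\theta-1))$ for all real $\theta$. If $m=0$, the pair is always accurate. Otherwise, for $y>0$, take $e^\theta=\sqrt{y/m}$ and use $\theta\ge1-e^{-\theta}$. This bounds $\mathbb P(Z\ge y)$ for $y\ge m$, and $\mathbb P(Z\le y)$ for $y\le m$, by $\exp(-(\sqrt y-\sqrt m)^2)$. A pair fixed before the draw is thus accurate with probability at least $1-2e^{-L}$.

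For an accurate pair and any $\beta\ge0$, omitting the argument $(A,j)$,

$$\big|\sqrt{\beta+H}-\sqrt{\beta+Q}\big|\le\sqrt L,\qquad\phi(H)\le Q\le\big(\sqrt{\phi(H)}+2\sqrt L\big)^2.\tag{4}$$

**Step 2: The good event.** We first recall that

$$\lambda(M)=\max_{A\ne\emptyset}\ \min_{j\in A}M(A,j).\tag{5}$$

In any order, the first element $j$ of $A$ receives at least $M(A,j)$ from later variables. Conversely, repeatedly appending a variable that minimizes $M(A,j)$ over the remaining set $A$ gives an order whose loss is at most the right side. This also computes $\lambda(M)$ in $O(d^2)$ operations.

Let $\mathcal E$ be the event that all the following pairs are accurate.

- For $H^0$: the pairs $(A^*,j)$ with $j\in A^*$, where $A^*$ attains (5) for $Q$, and the pairs $(\{i:\pi^*(i)>\pi^*(j)\},j)$, where $\pi^*$ minimizes $\ell_Q$.
- In line 2: the pairs $(U\setminus C_t(U,Q,b,y),j)$ with $y\in\{x',x'+2\}$, $0\le t<2^{k-1}$ and $j\in U$.
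- In line 3: the pairs $(U\setminus W,j)$ with $j\in W$.
- When $k=0$: the pairs $(U,j)$ with $j\in U$.

Each pair is determined before the corresponding draw. There are fewer than $2^K<4d$ calls, and $2^{k-1}<d$. The number of pairs is therefore at most $4d(2d^2+2d)+2d\le13d^3$, so $\mathbb P(\mathcal E)\ge1-26d^3e^{-L}$.

In Steps 3 to 5 we assume $\mathcal E$. The pairs for $H^0$ give $|\sqrt{\lambda(H^0)}-\sqrt{\lambda(Q)}|\le\sqrt L$, and hence

$$\sqrt{\lambda(Q)}\le x_0\sqrt L\le\sqrt{\lambda(Q)}+2\sqrt L.\tag{6}$$

**Step 3: The prediction lies between two exact processes.** Consider one pass, with its current set $U$, and put $\tau=2^{k-1}$. Write

$$A_t=C_t(U,Q,b,x'),\qquad\hat A_t=C_t(U,H,b,x'+1),\qquad A_t^+=C_t(U,Q,b,x'+2).$$

We claim that $A_t\subseteq\hat A_t\subseteq A_t^+$ for $t\le\tau$. Suppose this holds for some $t<\tau$. If $j\in A_{t+1}$, then by (4),

$$b_j+H(U\setminus\hat A_t,j)\le b_j+H(U\setminus A_t,j)\le L(x'+1)^2,$$

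so $j\in\hat A_{t+1}$. If $j\in\hat A_{t+1}$, then

$$b_j+H(U\setminus A_t^+,j)\le b_j+H(U\setminus\hat A_t,j)\le L(x'+1)^2,$$

and (4) gives $j\in A^+_{t+1}$. In particular,

$$A_\tau\subseteq W\subseteq A_\tau^+.\tag{7}$$

**Step 4: Every variable is appended.** We show by induction on $k$ that Peel$(k,U,b,x)$ appends all of $C_{2^k}(U,Q,b,x)$. For $k=0$ this follows from $\phi(H)\le Q$.

Let $k\ge1$ and consider either pass. For $t<\tau$ and $j\in A_{t+1}$, (4) and (7) give

$$b_j'+Q(W\setminus A_t,j)\le b_j+Q(U\setminus W,j)+Q(W\setminus A_t,j)=b_j+Q(U\setminus A_t,j)\le Lx'^2.$$

Induction on $t$ now gives $A_t\subseteq C_t(W,Q,b',x')$ for $t\le\tau$. By the induction hypothesis on $k$,

$$\text{the pass appends all of }A_\tau,\quad\text{and }A_\tau\supseteq C_\tau(U,Q,b,x).\tag{8}$$

Let $U_1$ and $U_2$ be the sets at the start of the two passes, and omit the arguments $(Q,b,x)$. We claim that $U_2\cap C_{\tau+t}(U_1)\subseteq C_t(U_2)$ for all $t$. For $t=0$ the left side is empty by (8). The claim for $t$ says that $U_2\setminus C_t(U_2)\subseteq U_1\setminus C_{\tau+t}(U_1)$, which gives the claim for $t+1$. Taking $t=\tau$ and applying (8) to the second pass shows that all of $C_{2\tau}(U_1)$ is appended.

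By (6), $Lx_0^2\ge\lambda(Q)$. Hence $C_t(V,Q,0,x_0)$ contains the first $t$ variables of $\pi^*$ for every $t\le d$. Since $2^{K-1}\ge d$, the top call appends every variable.

**Step 5: The order is nearly optimal.** Suppose $j$ is appended in a call with $k=0$ and parameter $x$. At the start of this call, the set $R$ of variables not yet appended is a disjoint union of $K$ sets $R_1,\dots,R_K$. These are the set $U$ of the call and the sets $U\setminus W$ from the current passes of its $K-1$ ancestors.

Let $y_l$ be the value of $\phi$ computed for $(R_l,j)$. The rule for appending $j$ says that $\sum_ly_l\le Lx^2$. By (4) and the triangle inequality in $\mathbb R^K$,

$$\sqrt{Q(R,j)}\le\Big(\sum_l\big(\sqrt{y_l}+2\sqrt L\big)^2\Big)^{1/2}\le(x+2\sqrt K)\sqrt L.$$

Each level raises the parameter by less than $8K$, so $x\le x_0+8K(K-1)$. By (6) and $2+2\sqrt K\le8K$,

$$\sqrt{Q(R,j)}\le\sqrt{\lambda(Q)}+8K^2\sqrt L.$$

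Every variable placed after $j$ lies in $R$, so this is the stated bound.

**Step 6: Few rows are used.** Fix $j$, and list in order of starting time the calls whose input set contains $j$. Such a call is *ambiguous* if $k\ge1$ and $j\in A_\tau^+\setminus A_\tau$ in its first pass.

As $x'$ ranges over its $4K$ values, the sets $A_\tau^+\setminus A_\tau$ are disjoint. Given the past, a call is therefore ambiguous with probability at most $1/(4K)$. This statement does not use $\mathcal E$. If $Z$ counts the ambiguous calls among the first $2KL$ in the list, then

$$\mathbb P(Z\ge2L)\le e^{-2L}\Big(1+\frac{e-1}{4K}\Big)^{2KL}\le e^{-L}.$$

On $\mathcal E$, a call that is not ambiguous passes $j$ to at most one child. Indeed, if $j\in W$ in the first pass, then $j\in A_\tau$ by (7), so $j$ is appended in that pass by (8).

Suppose the list has more than $2KL$ calls. Its first $2KL+1$ calls form a binary tree with at most $K$ levels, so this tree has more than $2L$ leaves. It then has at least $2L$ nodes with two children, all among the first $2KL$ calls. On $\mathcal E$ these nodes are ambiguous, so $Z\ge2L$.

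With probability at least $1-(26d^3+d)e^{-L}$, then, $\mathcal E$ holds and every variable enters at most $2KL$ calls. Each call uses at most four rows of a variable, and $H^0$ uses one. Hence $S=8KL+1$ rows suffice.

Finally, a call costs $O(1+|U|^2)$ operations when the column sums are updated as variables are cleared. Every call uses a row of each of its variables, so $\sum|U|\le dS$. The total cost is $O(d^2S)$. ∎

### Proof of Theorem 1

Condition on samples for which (3) holds, and apply Lemma 4. The total failure probability is at most $(1+8d^3+27d^3)e^{-L}\le\delta$.

By (3), $\lambda(Q)\le\kappa\mu\,\mathrm{OPT}$ and $\ell(\hat\pi)\le\kappa(\ell_Q(\hat\pi)+1)/\mu$. Using $(y+z)^2\le(1+\gamma)y^2+2z^2/\gamma$, we obtain

$$\ell(\hat\pi)\le\kappa^2(1+\gamma)\,\mathrm{OPT}+\frac\kappa\mu\Big(1+\frac{128K^4L}\gamma\Big).$$

With $\gamma=\varepsilon/20$,

$$\kappa^2(1+\gamma)\le\frac{1+\gamma}{1-8\gamma}\le1+15\gamma\le1+\varepsilon.$$

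Also $K\le L$ and $S\le9L^2$, so $1/\mu\le144\,dL^4/(\gamma^2N)$. This gives the bound on the loss. Each pair needs a distance at $O(\log d)$ sample sizes, and Lemma 4 bounds the remaining work. ∎

### Proof of Theorem 3

All the lower bounds use *knockout systems*, indexed by a matrix $(a_{ij})$ with zero diagonal and $|a_{ij}|\le1/2$. Under $P_0$, the coordinates are independent and uniform on $\{1,2\}$. Under $P_i$, we have $X_i=0$, and the other coordinates are independent on $\{1,2\}$ with $\mathbb P(X_j=2)=1/2+a_{ij}$. Thus $\Delta_{ij}=|a_{ij}|$.

When the support of $(a_{ij})$ is acyclic, this system comes from the SCM

$$X_j:=1+\mathbf 1\Big\{\xi_j\le\tfrac12+\sum_ia_{ij}\mathbf 1\{X_i=0\}\Big\},$$

with independent uniform noises on $[0,1]$ and interventions $X_i:=0$. It suffices to bound the risk under a prior on $(a_{ij})$. We use Assouad's method and the standard inequalities between divergences (Tsybakov, 2009, Chapter 2).

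*Few targets.* Suppose the procedure targets at most $k$ distinct variables, where $1\le k<d/8$. Make each variable a *hub* independently with probability $\alpha=1/(2k+2)$. Set $a_{ij}=1/2$ if $i$ is a hub and $j$ is not, and $a_{ij}=0$ otherwise.

Run the procedure on the system with no effects, independently of the hubs, and let $J$ be its set of targets. The real run can be coupled to agree with this run whenever $J$ contains no hub. The output reverses at least $\binom{d-k}2\ge d^2/4$ ordered pairs $(i,j)$ outside $J$. For each of them, the probability that $i$ is a hub and $J\cup\{j\}$ contains none is at least $\alpha(1-\alpha)^{k+1}\ge\alpha/2$. Hence

$$\mathbb E\,\bar\ell(\hat\pi)\ge\frac1d\cdot\frac{d^2}4\cdot\frac\alpha2\cdot\frac14\ge\frac d{128k}.\tag{9}$$

Taking $k=N$ settles the case $N<d/8$.

*Larger budgets.* Let $N\ge d/8$ and $a^2=d/(128N)\le1/16$. Form $q=\lfloor d/2\rfloor\ge d/3$ disjoint pairs. Give each pair one effect of size $a$, in an independent uniformly random direction.

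Let $N_l$ count the samples that target pair $l$. Flipping the direction of this pair changes only the distribution of these samples, each by at most $4a^2$ in Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the total variation distance between the two transcripts is at most $\sqrt{2a^2\,\mathbb EN_l}$.

Averaged over $l$ and the directions, this distance is at most $\sqrt{2a^2N/q}\le1/2$. On average, a pair is therefore misordered with probability at least $1/4$. Thus $\mathbb E\,\bar\ell(\hat\pi)\ge qa^2/(4d)\ge d/(1536N)$.

*Estimation.* Keep $a$ and $q$. Take two disjoint sets of $q$ variables, and draw each $a_{ij}$ from the first set to the second independently and uniformly from $\{0,a\}$. Changing $a_{ij}$ affects only the samples from $P_i$. By the same calculation, any guess of $a_{ij}$ is wrong with average probability at least $1/4$. Rounding $\tilde\Delta_{ij}$ to $\{0,a\}$ gives a guess, and a wrong guess means a squared error of at least $a^2/4$. The risk is at least $q^2a^2/(16d)\ge c\,d^2/N$. ∎

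### Proof of Theorem 4

Condition on the set $J$ of $k$ targets, and let $a^2=1/(34n\sqrt k)$. Draw independent fair labels $z_j\in\{0,1\}$. If $z_i=0$ and $z_j=1$, set $a_{ij}=\pm a$ with an independent fair sign. Set all other entries to zero.

For $l\in J$ and $m\ne l$, call the $n$ values of $X_m$ under $P_l$ a *block*. Given the labels, the blocks are independent. Each has one of two laws: the uniform law $\nu_0$, or the mixture $\nu_1$ over the two signs. Since $4na^2\le1$,

$$\chi^2(\nu_1\|\nu_0)=\tfrac12\big[(1+4a^2)^n+(1-4a^2)^n\big]-1\le\cosh(4na^2)-1\le(4na^2)^2.$$

If $k\ge d/8$, call every unordered pair of variables *eligible*. Otherwise call a pair eligible if it avoids $J$. In both cases at least $d^2/4$ pairs are eligible.

Fix an eligible pair $\{i,j\}$ and all other labels, and compare $(z_i,z_j)=(0,1)$ with $(1,0)$. A block can change its law only if $m\in\{i,j\}$ or $l\in\{i,j\}$. There are at most $2k$ blocks of the first kind. Blocks of the second kind exist only if $k\ge d/8$, and then there are at most $2d\le16k$.

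The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ is subadditive over products. It is at most $\chi^2$ and at least the squared total variation distance. The two hypotheses are therefore within total variation distance $4na^2\sqrt{18k}\le1/2$.

The two labels differ with probability $1/2$, and the effect between them is then reversed with probability at least $1/4$. Hence

$$\mathbb E\,\bar\ell(\hat\pi)\ge\frac1d\cdot\frac{d^2}4\cdot\frac{a^2}8\ge\frac{d\sqrt k}{1088\,N}.$$

For $k\ge d/8$ this is at least $c\,d^{3/2}/N$. For $k<d/8$, combine it with (9) and use $\max\{1/k,\sqrt k/N\}\ge N^{-2/3}$. ∎

### Proof of Proposition 1

Split $V$ into $V_1,V_2,V_3$ with $|V_1|=\lfloor d/3\rfloor\ge d/4$ and $|V_2|=g$, so that $|V_3|\ge d/2$. Make each element of $V_3$ a hub independently with probability $1/g$. Take the knockout system with effects $1/2$ on all pairs from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from the hubs to $V_1$.

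The order (hubs, $V_1$, $V_2$, the rest) reverses only the effects from $V_2$ to the hubs. There are at most $g$ hubs in expectation, so $\mathbb E\min_\pi\bar\ell(\pi)\le g^2/(4d)=1/4$.

Any procedure leaves at least $d/4$ elements of $V_3$ untargeted. Given the data, each of them is still a hub with probability $1/g$. There are at least $gd^2/16$ triples $(v_1,v_2,v_3)\in V_1\times V_2\times V_3$ with $v_3$ untargeted. In each triple, the output reverses one of $(v_1,v_2)$, $(v_2,v_3)$ and $(v_3,v_1)$.

A reversed pair of the first two kinds costs $1/4$ and lies in at most $d$ triples. One of the third kind has expected cost $1/(4g)$ and lies in $g$ triples. Each triple thus accounts for a cost of at least $1/(4d)$. The expected total cost is at least $gd/64$, and dividing by $d$ proves the claim. ∎

### Proof of Lemma 1

Let $\Lambda=I-B$. Write $T=T_f+T_b$, where $T_b$ keeps the entries at the pairs reversed by $\pi$. Then $T_f$ is upper triangular in the order $\pi$, with unit diagonal.

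In a causal order of $B$, the matrix $\Lambda$ is upper triangular with unit diagonal and $T_b$ is strictly upper triangular. Hence

$$\det\Lambda=1,\qquad\operatorname{tr}(\Lambda T_b)=0.$$

A QR factorization in the order $\pi$ gives an orthogonal matrix $O$ such that $R=O\Lambda$ is upper triangular in that order, with positive diagonal. Since $\prod_iR_{ii}=1$, the arithmetic–geometric mean inequality gives $\operatorname{tr}(RT_f)=\sum_iR_{ii}\ge d$. As $O=RT$,

$$\operatorname{tr}O\ge d+\operatorname{tr}(O\Lambda T_b)=d+\operatorname{tr}\big((O-I)\Lambda T_b\big).$$

Therefore

$$\tfrac12\|O-I\|_F^2=d-\operatorname{tr}O\le\|O-I\|_F\,\|\Lambda\|\,\|T_b\|_F,$$

so $\|O-I\|_F\le2\|\Lambda\|\,\|T_b\|_F$.

At a reversed pair $(i,j)$ we have $R_{ij}=0$, so the matrix $R-\Lambda=(O-I)\Lambda$ has entry $B_{ij}$ there. The sum of the squares of these entries is at most $\|(O-I)\Lambda\|_F^2\le4\|\Lambda\|^4\|T_b\|_F^2$. ∎

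### Proof of Theorem 5

Under intervention $i$, the mean shifts $m_j$ satisfy $m_i=s_i$ and $m_j=\sum_lm_lB_{lj}$ for $j\ne i$. By acyclicity, the unique solution is $m_j=s_iT_{ij}$. Hence $\Delta_{ij}=|s_iT_{ij}|/(2\sigma)$ for $j\ne i$.

Each sample mean deviates from its expectation by more than $\sigma t$ with probability at most $2e^{-nt^2/2}$. This gives the tail bound in (1). The assumption on $N$ gives $\mu\ge1$, so by Lemma 2 the proof of Theorem 2 applies without the condition $\Delta_{ij}\le1$. With probability at least $1-\delta$,

$$\frac1d\sum_{\hat\pi(i)>\hat\pi(j)}T_{ij}^2\le\frac{4\sigma^2}{s^2}\cdot\frac{300\,dL^3}N.$$

Lemma 1 completes the proof. ∎
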